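# A Short Proof of the Huang–Vertinsky–Ziemba Bounds on the Value of Perfect Information

Claude

*Autonomous unpublished manuscript*

*Huang, Vertinsky and Ziemba enclosed the value of perfect information between generalized Jensen and Edmundson–Madansky bounds, which improve as a partition is refined and converge as its mesh shrinks. We reprove their theorem under its original assumptions: linear utility, a random variable on a bounded interval, a compact convex decision set, and a continuous, jointly concave return. The proof uses neither Jensen's inequality nor the Edmundson–Madansky inequality. The definition of concavity shows that adding one node moves each approximation in a fixed direction. Uniform continuity identifies the limit, and the bounds follow because a monotone sequence stays on one side of its limit. The same argument covers finitely many periods or random variables, provided the random variables are independent.*

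A DECISION $x\in K$ earns $f(r,x)$, where $r$ is random. The best expected returns without and with advance knowledge of $r$ are

$$Z_n\equiv\max_{x\in K}Ef(r,x),\qquad Z_p\equiv E\phi(r),\qquad\text{where }\phi(t)\equiv\max_{x\in K}f(t,x).$$

Under linear utility the expected value of perfect information is $EVPI=Z_p-Z_n$.

Avriel and Williams [1] bounded $EVPI$ by means of Jensen's inequality [5]. Huang, Vertinsky and Ziemba [3, Theorem 2] obtained two-sided bounds of any desired accuracy by subdividing the range of $r$. Their proof rests on a theorem of Huang, Ziemba and Ben-Tal [4], which supplies three facts about the subdivided Jensen and Edmundson–Madansky [8] sums: they bound the expectation, they are monotone under refinement, and they converge. A further argument then exchanges a limit with a maximum.

Frauendorfer [2] later treated dependent variables, and Kuhn [7] treated multistage programs. The current account, given by Maggioni and Pflug [9] and surveyed in [10], establishes such bounds by comparing the true and discretized distributions in the convex order.

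The point of this note is that no separate comparison with the true distribution is needed. The first of the three facts follows from the other two, and those two can be proved without it.

The ingredients are known. The calculation below for splitting one cell of a Jensen sum appears, for example, in Yee [12, Lemma 4]. The representation of the Edmundson–Madansky sum by linear interpolation is used by Jourdain and Pagès [6, Section 2]. Deriving an integral inequality as a limit of finite ones goes back to Jensen [5], and Rooin and Dehghan [11] use monotone Riemann sums to refine the Hermite–Hadamard inequality. The contribution here is to reduce the whole theorem of [3] to these elementary steps, each of which is proved below.

Let $r$ have any distribution on $[a,b]$. A partition $D$ has nodes $a=d_0<\cdots<d_l=b$, mesh $|D|\equiv\max_i(d_i-d_{i-1})$, and cells $I_1=[d_0,d_1]$ and $I_i=(d_{i-1},d_i]$ for $i>1$. Let $\alpha_i$ be the probability of $I_i$ and $\beta_i$ the mean of $r$ given $r\in I_i$. If $\alpha_i=0$, take any $\beta_i\in I_i$. For a function $g$ on $[a,b]$, the sums of [3] are

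$$L_Dg\equiv\sum_{i=1}^l\alpha_i\,g(\beta_i),\qquad U_Dg\equiv\sum_{i=0}^l\delta_i\,g(d_i),$$

where

$$\delta_i\equiv\alpha_i\frac{\beta_i-d_{i-1}}{d_i-d_{i-1}}+\alpha_{i+1}\frac{d_{i+1}-\beta_{i+1}}{d_{i+1}-d_i}$$

and the terms containing $\alpha_0$ or $\alpha_{l+1}$ are omitted. We keep the lettering of [3], in which $L$ gives the upper bound for concave functions.

Let $g^D$ be the step function equal to $g(\beta_i)$ on $I_i$. Let $g_D$ be the broken line that joins the points $(d_i,g(d_i))$. Then

$$L_Dg=Eg^D(r),\qquad U_Dg=Eg_D(r).\tag{1}$$

The first identity is immediate. For the second, $g_D$ is affine on each cell, so $Eg_D(r)=\sum_i\alpha_ig_D(\beta_i)$, and the coefficient of $g(d_i)$ in this sum is $\delta_i$.

The four approximations to be studied are

$$L_n(D)\equiv\max_{x\in K}L_Df(\cdot,x),\qquad U_n(D)\equiv\max_{x\in K}U_Df(\cdot,x),$$

$$L_p(D)\equiv L_D\phi,\qquad U_p(D)\equiv U_D\phi.$$

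Their accuracy is measured by

$$\omega(h)\equiv\sup\{|f(s,x)-f(t,x)| : |s-t|\le h,\ x\in K\}.$$

When $f$ is continuous and $K$ is compact, uniform continuity gives $\omega(h)\to0$ as $h\to0$.

The following is Theorem 2 of [3], with an error estimate added to (e).

**THEOREM 1.** *Let $K\subset\mathbb R^T$ be nonempty, compact and convex, and let $f$ be continuous and jointly concave on $[a,b]\times K$. For every partition $D$:*

(a) $U_n(D)\le Z_n\le L_n(D)$.

(b) $U_p(D)\le Z_p\le L_p(D)$.

(c) $\max[0,\,U_p(D)-L_n(D)]\le EVPI\le L_p(D)-U_n(D)$.

(d) *Refining $D$ cannot increase $L_n$ or $L_p$ and cannot decrease $U_n$ or $U_p$. Hence it weakens none of the bounds in* (a)–(c).

(e) *Each bound in* (a) *and* (b) *is within $\omega(|D|)$ of the corresponding $Z$. Hence $U_p(D)-L_n(D)$ and $L_p(D)-U_n(D)$ both tend to $EVPI$ as $|D|\to0$, whether or not the partitions are nested.*

*Proof.* Let $g$ denote $\phi$ or any one of the functions $f(\cdot,x)$. Each such $g$ is concave and satisfies $|g(s)-g(t)|\le\omega(h)$ whenever $|s-t|\le h$. Only $\phi$ needs checking. The estimate follows from

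$$|\max u-\max v|\le\max|u-v|.\tag{2}$$

For concavity, let $x$ and $y$ be optimal at $s$ and $t$. If $\lambda,\mu\ge0$ and $\lambda+\mu=1$, then

$$\phi(\lambda s+\mu t)\ge f(\lambda s+\mu t,\lambda x+\mu y)\ge\lambda\phi(s)+\mu\phi(t).\tag{3}$$

(d) It suffices to add one node $c$ to $D$, producing $D'$. A cell with probability and mean $(\alpha,\beta)$ splits into two with $(\alpha^-,\beta^-)$ and $(\alpha^+,\beta^+)$, where $\alpha=\alpha^-+\alpha^+$ and $\alpha\beta=\alpha^-\beta^-+\alpha^+\beta^+$. By the definition of concavity,

$$\alpha^-g(\beta^-)+\alpha^+g(\beta^+)\le\alpha g(\beta)\qquad\text{and}\qquad g_D(c)\le g(c).$$

The first inequality compares the only terms of $L$ that change. The second says that the broken line $g_{D'}-g_D$, which vanishes at the old nodes, is nonnegative at the new one. It is therefore nonnegative everywhere. Using (1), we obtain

$$L_{D'}g\le L_Dg,\qquad U_{D'}g\ge U_Dg.\tag{4}$$

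Now take $g=\phi$, or take $g=f(\cdot,x)$ and maximize over $x$.

(e) Both $g^D(t)$ and $g_D(t)$ are averages of values of $g$ at points within $|D|$ of $t$. Each therefore differs from $g(t)$ by at most $\omega(|D|)$. By (1),

$$|L_Dg-Eg(r)|\le\omega(|D|),\qquad|U_Dg-Eg(r)|\le\omega(|D|).\tag{5}$$

Again take $g=\phi$, or take $g=f(\cdot,x)$ and apply (2).

(a), (b) Starting from $D$, halve all cells repeatedly. By (d) and (e), $L_n$ and $L_p$ decrease to $Z_n$ and $Z_p$, while $U_n$ and $U_p$ increase to the same limits. The first terms of these four sequences therefore satisfy (a) and (b).

(c) Combine (a) and (b) with $EVPI=Z_p-Z_n$. Also $Z_p\ge Z_n$, because $\phi\ge f(\cdot,x)$ for every $x$. ∎

*Remark 1.* Concavity is only ever applied to an average of two points. The proof needs no supporting line, integral or conditional Jensen inequality, moment problem, or martingale coupling. By comparison, [12] proves monotonicity by splitting a cell but still invokes the conditional Jensen inequality for the bound itself (Theorem 8 there). The separate exchange of limit and maximum in [3] is also unnecessary. That step is written there with a single maximizer, although the maximizer may vary with the partition. Estimate (5) holds for all $x$ at once.

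*Remark 2.* The convex variant in footnote 2 of [3] has the same proof. Suppose $K$ is nonempty and compact, and $f$ is continuous and convex in $r$ for each $x$. Then $\phi$ is a maximum of convex functions and so is convex. The inequalities (4) reverse and (5) is unchanged, so Theorem 1 holds with $L$ and $U$ exchanged.

## 1. THE MULTIPERIOD CASE WITH LINEAR UTILITY

In period $k=1,\ldots,N$ a decision $x_k\in K_k$ is taken and then $r_k\in[a_k,b_k]$ is revealed. Assume that the $r_k$ are independent, and let $E_k$ denote expectation over $r_k$. For a return $f(r_1,\ldots,r_N,x_1,\ldots,x_N)$, the two values are

$$Z_n\equiv\max_{x_1}E_1\cdots\max_{x_N}E_Nf,\qquad Z_p\equiv E_1\cdots E_N\max_{x_1}\cdots\max_{x_N}f,\tag{6}$$

and again $EVPI=Z_p-Z_n$.

Let $D=(D_1,\ldots,D_N)$, where $D_k$ partitions $[a_k,b_k]$. Define $L_n(D)$ and $L_p(D)$ by replacing every $E_k$ in (6) with $L_{D_k}$. Define $U_n(D)$ and $U_p(D)$ likewise with $U_{D_k}$. Let $\omega_k(h)$ be the largest change in $f$ when $r_k$ alone moves by at most $h$.

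The next result contains Theorem 3 of [3], which is stated there for $N=2$ (see Remark 3 for a misprint).

**THEOREM 2.** *Let the $r_k$ be independent, let each $K_k$ be a nonempty compact convex subset of a Euclidean space, and let $f$ be continuous and jointly concave on $\prod_k[a_k,b_k]\times\prod_kK_k$. Then* (a)–(e) *of Theorem 1 hold for* (6). *Here refinement is componentwise, $|D|\equiv\max_k|D_k|$, and the error $\omega(|D|)$ is replaced by $\sum_k\omega_k(|D_k|)$.*

*Proof.* Each value is obtained from $f$ by a string of operations, performed from right to left. Each operation either maximizes over a decision or averages over a random variable. The sums $L_{D_k}$ and $U_{D_k}$ are averages, since their weights are nonnegative and add to one.

Every such operation preserves order and does not increase the uniform distance between two functions. Applying the latter property to two slices of one function shows that uniform continuity is preserved, as is the bound $\omega_k$ in each remaining variable $r_k$. Finite averages also preserve joint concavity. So do maxima, by (3) with $s$ and $t$ standing for the vectors of remaining variables.

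Consider two strings that differ only in the operation on $r_k$. The same function $g$ reaches that operation in both, and we fix its variables other than $r_k$.

For (d), the strings contain only finite averages and maxima, and one has an additional node in $D_k$. Then $g$ is concave, so (4) applies, and the remaining operations preserve the inequality. Add nodes one at a time.

For (e), one string has $E_k$ where the other has $L_{D_k}$ or $U_{D_k}$. Estimate (5), whose proof did not use concavity, bounds the difference by $\omega_k(|D_k|)$. The remaining operations cannot enlarge it. Replace $E_1,\ldots,E_N$ one at a time and add the errors.

Repeated halving now gives (a) and (b) as before. Finally, replacing $f$ in the first formula of (6) by its maximum over all decisions shows that $Z_n\le Z_p$, and (c) follows. ∎

## 2. THE ONE-PERIOD CASE WITH INDEPENDENT RANDOM VARIABLES AND LINEAR UTILITY

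Suppose that one decision $x\in K$ precedes the observation of $r_1,\ldots,r_Q$, where $r_k\in[a_k,b_k]$. For independent variables,

$$Z_n\equiv\max_{x\in K}E_1\cdots E_Qf,\qquad Z_p\equiv E_1\cdots E_Q\max_{x\in K}f.\tag{7}$$

With the four approximations formed as in Section 1, we recover Theorem 6 of [3].

**THEOREM 3.** *Let $r_1,\ldots,r_Q$ be independent, let $K\subset\mathbb R^T$ be nonempty, compact and convex, and let $f$ be continuous and jointly concave on $\prod_k[a_k,b_k]\times K$. Then the conclusions of Theorem 2 hold for* (7).

*Proof.* Apply Theorem 2 with $N=Q$, $K_1=K$, and each of $K_2,\ldots,K_Q$ a single point. ∎

As an illustration, let the $r_k$ be independent and uniform on $[0,1]$, let $K=[0,1]^Q$, and let $f=-\sum_k(r_k-x_k)^2$. Then $Z_p=L_p=U_p=0$. Each no-information value is minus the sum of the variances under the corresponding distribution. With $l$ equal cells in every coordinate, (c) reads

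$$\frac{Q}{12}-\frac{Q}{12l^2}\ \le\ EVPI=\frac{Q}{12}\ \le\ \frac{Q}{12}+\frac{Q}{6l^2}.$$

*Remark 3.* Two evident misprints in the text of [3] are corrected above. The last limit in its Theorem 3(e) has $L_p-U_p$ in place of $L_p-U_n$. The lower bound in its Theorem 6(c) has $U_p-U_n$ in place of $U_p-L_n$. The example with $Q=2$ shows that both corrections are needed, since there $L_p-U_p=0<EVPI<U_p-U_n$.

*Remark 4.* The results of [3] on policy reformulation, dependent variables and nonlinear utility (Theorems 4, 5 and 7–10 there) are separate from its partition bounds and are not treated here.

## REFERENCES

1. M. Avriel and A. C. Williams, "The Value of Information and Stochastic Programming," *Opns. Res.* **18,** 947–954 (1970).
2. K. Frauendorfer, "Solving SLP Recourse Problems with Arbitrary Multivariate Distributions—The Dependent Case," *Math. Opns. Res.* **13,** 377–394 (1988).
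3. C. C. Huang, I. Vertinsky and W. T. Ziemba, "Sharp Bounds on the Value of Perfect Information," *Opns. Res.* **25,** 128–139 (1977).
4. C. C. Huang, W. T. Ziemba and A. Ben-Tal, "Bounds on the Expectation of a Convex Function of a Random Variable: with Applications to Stochastic Programming," *Opns. Res.* **25,** 315–325 (1977); erratum, **25,** 1040.
5. J. L. W. V. Jensen, "Sur les fonctions convexes et les inégalités entre les valeurs moyennes," *Acta Math.* **30,** 175–193 (1906).
6. B. Jourdain and G. Pagès, "Quantization and Martingale Couplings," arXiv:2012.10370.
7. D. Kuhn, "Aggregation and Discretization in Multistage Stochastic Programming," *Math. Programming* **113,** 61–94 (2008).
8. A. Madansky, "Bounds on the Expectation of a Convex Function of a Multivariate Random Variable," *Ann. Math. Statistics* **30,** 743–746 (1959).
9. F. Maggioni and G. Ch. Pflug, "Guaranteed Bounds for General Nondiscrete Multistage Risk-Averse Stochastic Optimization Programs," *SIAM J. Optim.* **29,** 454–483 (2019).
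10. F. Maggioni and A. Spinelli, "A Survey on Bounding Techniques for Stochastic Optimization Problems," arXiv:2612.50172.
11. J. Rooin and H. Dehghan, "Some Monotonicity Properties of Convex Functions with Applications," arXiv:1310.6698.
12. J. Yee, "Convex Function Approximations for Markov Decision Processes," arXiv:1712.00970.
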